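# Optimal Dependence on Staleness in Asynchronous Federated Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank Gaussian process models can be fitted across many workers by minimizing one block of parameters exactly and taking a Newton step in the other, both from stale summaries. Shi, Abdulah, Sun and Genton (2025) proved that this algorithm reaches accuracy $\epsilon$ in $O(\tau\bar\tau\log(1/\epsilon))$ iterations, where $\tau$ and $\bar\tau$ bound the maximum and the average staleness. For the same algorithm and assumptions, we prove the bound $O(\tau\log(1/\epsilon)/\ell)$, where $\ell=\log(e\tau/\bar\tau)$, with a step size that does not depend on $\tau$. No server strategy, even a randomized one, has a better dependence on $\tau$, $\bar\tau$ and $\epsilon$. For Lipschitz Hessians, we give a corrected algorithm that needs no staleness parameter and converges from every starting point in $(\tau+1)[\log_2(\log(1/\epsilon)/\ell)+O(1)]$ iterations. This is optimal up to the $O(1)$ term. The local functions may be nonconvex in both upper bounds.

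**Keywords:** asynchronous federated learning, block-wise optimization, staleness, Newton's method, lower bounds.

## 1 Introduction

Spatial observations are often held by separate devices that cannot pool them. A low-rank Gaussian process keeps the dependence between these data sets and still yields an objective that is a sum of local terms. One group of its parameters has a closed-form minimizer, and the few remaining covariance parameters are suited to Newton's method.

Shi et al. (2025) designed an asynchronous algorithm around this structure. Their main theorem uses a step size of order $[(\tau+1)(\bar\tau+1)]^{-1}$ and guarantees a relative decrease of the same order per iteration. The resulting complexity is quadratic in $\tau$ when the workers report in turn. They also propose a gradient correction and leave its theoretical benefit open.

This article determines the best possible dependence on staleness. Let $1\le\bar\tau\le\tau$ and $\ell=\log(e\tau/\bar\tau)$. With the smoothness constants, the convexity constant and the initial error fixed, the bounds compare as follows.

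| Result | Order of step size | Iterations |
|---|---|---|
| Shi et al. (2025) | $1/(\tau\bar\tau)$ | $O(\tau\bar\tau\log(1/\epsilon))$ |
| One-block gradient methods (Section 2.1) | $1/\tau$ | $O(\tau\log(1/\epsilon))$ |
| Theorem 1, unchanged algorithm | $1/\bar\tau$ | $O(\tau\log(1/\epsilon)/\ell)$ |
| Theorem 2, corrected algorithm, Lipschitz Hessians | needs neither $\tau$ nor $\bar\tau$ | $(\tau+1)[\log_2(\log(1/\epsilon)/\ell)+O(1)]$ |

There are three contributions. First, we improve the main theorem of Shi et al. by the factor $\bar\tau\ell$, which is always at least $\log(e\tau)$. Second, we show that their gradient correction alone leaves the convergence linear, whereas the same messages, used in both blocks, square the error every $\tau+1$ iterations. Third, we prove matching lower bounds for all server strategies.

Section 2 discusses earlier work, Section 3 recalls the objective, and Section 4 defines the algorithms. Section 5 states the results, and the Appendix contains the proofs.

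## 2 Background

### 2.1 Aggregated Gradient Methods with Delays

With no exact block and no preconditioner, the algorithm becomes the incremental aggregated gradient method. Gürbüzbalaban et al. (2017) proved a complexity quadratic in $\tau$. Vanli et al. (2016) and Feyzmahdavian and Johansson (2023) obtained $O(\kappa\tau\log(1/\epsilon))$ for convex local functions and condition number $\kappa$; see also Zhu et al. (2026). The linear dependence on $\tau$ is tight when all gradients have the same delay (Arjevani et al., 2020). Theorem 1 covers this method and gives a sublinear dependence on $\tau$ when $\bar\tau\ll\tau$, although its dependence on $\kappa$ is worse when $\bar\tau$ is close to $\tau$.

For asynchronous stochastic gradient descent, there are bounds in terms of the delay averaged over time (Cohen et al., 2021; Koloskova et al., 2022). There each gradient is used once, whereas here a stale summary enters every update until it is replaced.

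### 2.2 Second-Order Methods and Lower Bounds

Correcting stale gradients by Taylor expansion is the basis of the methods of Rodomanov and Kropotov (2016) and Wai et al. (2020). The former converges locally quadratically per pass in cyclic order. Soori et al. (2020) prove local superlinear convergence of an asynchronous quasi-Newton method with strongly convex local functions. These works have no exactly minimized block, and their superlinear guarantees are local.

Several tools below are borrowed. Eliminating the exact block is variable projection (Golub and Pereyra, 1973). Our safeguard is a relative-error test in the sense of Carter (1991). It is evaluated from distances between iterates, as are the tests of Chen et al. (2018) and Cohen et al. (2021). We count epochs in the manner of Mishchenko et al. (2018).

Lower bounds of order $\log\log(1/\epsilon)$ are known without delays (Nemirovsky and Yudin, 1983; Arjevani et al., 2019). Our construction follows their principle of hiding part of the function from past queries, and places the hidden part on the slow workers.

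## 3 The Low-Rank Spatial Objective

In the model of Shi et al. (2025), worker $j$ holds observations $\mathbf z_j$ and covariates $\mathbf X_j$. Its local function can be written as
$$
f_j=\tfrac12\log\det\mathbf R_j+\tfrac12\operatorname{tr}(\mathbf B_j^\top\mathbf R_j^{-1}\mathbf B_j\boldsymbol\Sigma)+\tfrac12\|\mathbf z_j-\mathbf X_j\boldsymbol\gamma-\mathbf B_j\boldsymbol\mu\|^2_{\mathbf R_j^{-1}},
$$
where $\|v\|_A^2=v^\top Av$. The basis matrix $\mathbf B_j$ and the residual covariance $\mathbf R_j$ depend on the covariance parameters $y$. The server holds a Kullback–Leibler term $h$. Their analysis freezes $\boldsymbol\gamma$, sets $x=(\boldsymbol\mu,\boldsymbol\Sigma)$, and treats the general problem
$$
\min_{z=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}} f(z):=\operatorname{avg}_j f_j(z)+h(z),\qquad \operatorname{avg}_j:=\frac1J\sum_{j=1}^J .
$$
We study the same problem. Subscripts $1$ and $2$ on $\nabla$ refer to $x$ and $y$.

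**Remark 1 (Regression coefficients).** The two-block form does not require freezing $\boldsymbol\gamma$. For fixed $y$, the objective is a quadratic in $(\boldsymbol\mu,\boldsymbol\gamma)$ plus a function of $\boldsymbol\Sigma$. Thus $(\boldsymbol\mu,\boldsymbol\gamma,\boldsymbol\Sigma)$ is one closed-form block if worker $j$ sends $\mathbf A_j^\top\mathbf R_j^{-1}\mathbf A_j$ and $\mathbf A_j^\top\mathbf R_j^{-1}\mathbf z_j$, where $\mathbf A_j=[\mathbf B_j\ \mathbf X_j]$.

## 4 Asynchronous Algorithms

A *schedule* assigns time stamps $a_{t,j},b_{t,j},c_{t,j}\in\{0,\dots,t\}$ to each iteration $t\ge0$ and worker $j$. The staleness variables of Shi et al. are $\tau^1_{t,j}=t-a_{t,j}$, $\tau^{21}_{t,j}=t-b_{t,j}$ and $\tau^{22}_{t,j}=t-c_{t,j}$. Put
$$
z^t=(x^{t+1},y^t),\qquad z_{t,j}=(x^{b_{t,j}+1},y^{c_{t,j}}).
$$
In iteration $t$, the first message of worker $j$ specifies the function $f_j(\cdot,y^{a_{t,j}})$ up to a constant. The second contains $\nabla_2f_j$ and $\nabla_{22}f_j$ at $z_{t,j}$. When gradient correction is used, it also contains $\nabla_{21}f_j(z_{t,j})$.

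For matrices $\Gamma=(\Gamma_j)_{j\le J}$, let $X_t(\Gamma)$ be any minimizer of
$$
x\mapsto\operatorname{avg}_j\big[f_j(x,y^{a_{t,j}})+\langle x,\Gamma_j(y^t-y^{a_{t,j}})\rangle\big]+h(x,y^t).\tag{1}
$$
Lemma 2 shows that a minimizer exists.

### 4.1 The Basic Algorithm

The basic algorithm of Shi et al. is
$$
x^{t+1}=X_t(0),\qquad g_t=\operatorname{avg}_j\nabla_2f_j(z_{t,j})+\nabla_2h(z^t),\qquad y^{t+1}=y^t-\alpha P_t^{-1}g_t .
$$
The matrix $P_t$ is obtained from $\operatorname{avg}_j\nabla_{22}f_j(z_{t,j})+\nabla_{22}h(z^t)$ by replacing each eigenvalue $\lambda$ with $\max\{|\lambda|,\underline\lambda\}$, for a threshold $\underline\lambda>0$. We evaluate $h$ at $z^t$, as in their Newton update and their proofs.

Their gradient correction extrapolates each second message to the most recent reported point. It does not act on the first messages, and this limits what it can achieve.

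**Example 1.** Let $h=0$ and $f_j=\frac12(x^2+xy+y^2)$ on $\mathbb R^2$, with $y^0=1$ and $\underline\lambda\le1$. Let a fraction $p$ of the workers have $a_{t,j}=(t-\tau)_+$, and let all other stamps equal $t$. The gradient correction then vanishes, and
$$
y^{t+1}=(1-\alpha_t)y^t+\tfrac{\alpha_t}{4}\big[(1-p)y^t+p\,y^{(t-\tau)_+}\big].
$$
For any step sizes $\alpha_t\in[0,1]$, the iterates are positive and $y^{t+1}\ge\min\{y^t,\frac p4y^{(t-\tau)_+}\}$. By induction, $y^t\ge(p/4)^{\lceil t/(\tau+1)\rceil}$. The convergence is therefore at best linear, even on this quadratic.

### 4.2 The Corrected Algorithm

The constants $L$, $H$, $\mu$ and $\kappa=L/\mu$ used here are defined in Section 5.

**Two-sided correction.** The matrix $\Gamma_{t,j}:=\nabla_{12}f_j(z_{t,j})$ is the transpose of one that is already transmitted, so it can be used in (1) without further communication. Write $\Gamma_t=(\Gamma_{t,j})_j$ and $\Gamma_{-1}=0$. In iteration $t$, the server computes $x^{t+1}=X_t(\Gamma_{t-1})$ and broadcasts $z^t$. After reading the second messages, it computes $\tilde x^t=X_t(\Gamma_t)$, sets $\tilde z^t=(\tilde x^t,y^t)$, and forms
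$$
g_t=\operatorname{avg}_j\Big[\nabla_2f_j(z_{t,j})+\big(\Gamma_{t,j}^\top\ \ \nabla_{22}f_j(z_{t,j})\big)(\tilde z^t-z_{t,j})\Big]+\nabla_2h(\tilde z^t),
$$
$$
M_t=\operatorname{avg}_j\begin{pmatrix}\nabla_{11}f_j(\tilde x^t,y^{a_{t,j}})&\Gamma_{t,j}\\ \Gamma_{t,j}^\top&\nabla_{22}f_j(z_{t,j})\end{pmatrix}+\nabla^2h(\tilde z^t).
$$

**Error bound.** The server knows the distances
$$
d_{t,j}=\|y^t-y^{a_{t,j}}\|,\qquad d'_{t,j}=\|\tilde z^t-z_{t,j}\|,\qquad D_t=\operatorname{avg}_j(\kappa d_{t,j}+d'_{t,j}).\tag{2}
$$
From them it computes
$$
E_t=D_t\min\big\{2L,\ H\max_j(d_{t,j}+d'_{t,j})\big\},\qquad \omega_t=\frac H\mu\Big(D_t+\frac{\|g_t\|}\mu\Big).
$$
If the Hessians are not assumed Lipschitz, it uses $E_t=2LD_t$ and $\omega_t=\infty$.

**Safeguarded step.** With the Schur complement $\mathcal S(M)=M_{22}-M_{21}M_{11}^{-1}M_{12}$, the update is
$$
y^{t+1}=\begin{cases}
y^t,&\text{if }16\kappa E_t>\|g_t\|\quad\text{(hold)},\\
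y^t-\mathcal S(M_t)^{-1}g_t,&\text{if }16\kappa E_t\le\|g_t\|\text{ and }32\kappa^2\omega_t\le1\quad\text{(Newton step)},\\
y^t-g_t/L,&\text{otherwise}\quad\text{(gradient step)}.
\end{cases}
$$
The proof of Theorem 2 shows that $M_t$ is positive definite in every Newton step.

We also use the notation (2) for the basic algorithm, with $\tilde x^t=x^{t+1}$ and $\tilde z^t=z^t$.

## 5 Theoretical Analysis

The assumptions are those of Shi et al. (2025), in the same order. None of them requires a local function to be convex.

**Assumption 1.** The functions $f_j$ and $h$ are twice continuously differentiable, and their gradients have Lipschitz constants $L_j$ and $L_h$. We fix $L\ge\max_jL_j+L_h$.

**Assumption 2.** Their Hessians have Lipschitz constants $H_j$ and $H_h$ in operator norm. We fix a positive $H\ge\max_jH_j+H_h$.

**Assumption 3.** For some $\mu>0$, $\nabla^2f\succeq\mu I$ everywhere.

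**Assumption 4.** Each of $t-a_{t,j}$, $t-b_{t,j}$ and $t-c_{t,j}$ is at most an integer $\tau\ge1$. For every $t$, the average of each over $j$ is at most $\bar\tau$.

As in their theorem, we require $\underline\lambda\le\mu$. Decreasing $\mu$ if necessary, we take $\mu=\underline\lambda$, so that $\mu I\preceq P_t\preceq LI$. No other property of $P_t$ is used. Let $z^*=(x^*,y^*)$ be the minimizer, and put
$$
\kappa=L/\mu,\qquad V_t=f(x^t,y^t)-f(z^*),\qquad R=\sqrt{2V_0/\mu}.
$$

The exact block makes delays compound: a stale gradient is evaluated at an $x$ that was itself computed from stale summaries. The next proposition expresses the total effect as an average over a random index. The randomness is only a notation for weighted sums.

**Proposition 1.** Draw $i,j$ independently and uniformly from $\{1,\dots,J\}$. Let $\sigma_t$ equal $a_{t,j}$, $b_{t,j}$, $c_{t,j}$ or $a_{b_{t,j},i}$ with probabilities $\frac39,\frac39,\frac19,\frac29$, respectively. Under Assumptions 1 and 3, both algorithms satisfy
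$$
D_t\le9\kappa\,\mathbb E\|y^t-y^{\sigma_t}\|.\tag{3}
$$
Under Assumption 4, for every $\eta>0$, the number $q=(1+\eta\tau)^{-1/\tau}$ satisfies
$$
q^{-k}\le1+\eta k\ \ (0\le k\le\tau),\qquad \mathbb E(t-\sigma_t)\le2\bar\tau,\qquad \mathbb E\,q^{\sigma_t-t}\le(1+\eta\bar\tau)^2.\tag{4}
$$

Although $t-\sigma_t$ can reach $2\tau$, the last two bounds involve only $\bar\tau$. This allows $\eta\tau$ to be large, which is the source of the logarithmic gain.

**Theorem 1 (Basic algorithm).** Suppose Assumptions 1, 3 and 4 hold and $0<\alpha\le[72\kappa^3(\bar\tau+1)]^{-1}$. Then the basic algorithm satisfies, for all $t\ge0$,
$$
V_t\le2\Big(1+\frac{\alpha\tau}{4\kappa}\Big)^{-2t/\tau}V_0 .
$$

With the largest step size and fixed $\kappa$, the bound on $V_t^{1/2}$ shrinks by a factor $O((\bar\tau+1)/\tau)$ every $\tau$ iterations. Example 1 shows that this order is attained with scalar blocks when $\bar\tau\ge1$. No staleness before iteration $t$ exceeds $t$, so one may also take $\tau=t$. This gives $V_t\le2(1+\alpha t/(4\kappa))^{-2}V_0$ from the average bound alone.

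**Remark 2 (Step size).** The order $1/(\bar\tau+1)$ cannot be enlarged. If $f_j=\frac12(x^2+y^2)$, $h=0$ and every message has lag $k$, the iteration is $y^{t+1}=y^t-\alpha y^{t-k}$. It is asymptotically stable exactly when $0<\alpha<2\sin\frac{\pi}{4k+2}$ (Levin and May, 1976).

For the corrected algorithm we bound $Z_t=\sup_{s\ge t}\|z^s-z^*\|$. Smoothness gives $V_{t+1}\le LZ_t^2$. If all stamps tend to infinity with $t$, we define *epochs* as follows: $T_0=0$, and $T_{k+1}-1$ is the first iteration from which on all stamps are at least $T_k$.

**Theorem 2 (Corrected algorithm).** Suppose Assumptions 1 and 3 hold. From every starting point, the corrected algorithm has the following properties.

(a) Under Assumption 4,
$$
Z_t\le11\kappa R\Big(1+\frac{\tau}{5000\kappa^3(\bar\tau+1)}\Big)^{-t/\tau}.
$$

(b) Under Assumption 2, put $K=1400\kappa^3H/\mu$. If all stamps of the iterations $s\ge t$ are at least $n$, then $Z_{t+1}\le KZ_n^2$. In particular, if Assumption 4 also holds, then $Z_{n+\tau+1}\le KZ_n^2$ for all $n$.

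(c) Under Assumption 2, suppose only that all stamps tend to infinity. Then there is $k_0=O(\kappa^3\log(2+\kappa KR))$, independent of the schedule, such that $KZ_{T_k}\le2^{-2^{k-k_0}}$ for all $k\ge k_0$.

A server that waits for every worker can also obtain a complexity $O(\tau\log\log(1/\epsilon))$. It then pays a factor $\tau$ for each step of the initial phase as well. In part (a), the number of iterations per digit is $O(\kappa^3(\bar\tau+1)+\tau)$, so the condition number multiplies only the average staleness.

We now turn to lower bounds. A *server strategy* is any rule, possibly randomized, for choosing $(x^{t+1},y^{t+1})$ from a given start $(x^0,y^0)$. It may use $h$, all constants and the entire schedule. For each $j$, it may also use the values and all derivatives of $f_j$ on the slices $\mathbb R^{d_1}\times\{y^s\}$, for every $s$ up to the largest stamp of worker $j$ so far. This class contains both algorithms above, as well as variants with adaptive weights, momentum or moving averages.

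**Theorem 3 (Lower bound).** Fix $0<\mu<L$, $H>0$ and $V>0$. There is $c_0\in(0,1)$, depending only on these numbers, with the following property.

Consider a schedule in which $a_{t,j}=b_{t,j}=c_{t,j}$ is nondecreasing in $t$ and tends to infinity. Let $p>0$ be such that each set
$$
I_k=\{j:a_{T_{k+1}-2,\,j}<T_k\},\qquad k\ge1,
$$
has at least $pJ$ elements. Let $n\ge1$ and $d_2\ge2nT_{n+1}$. For every server strategy, there is a problem satisfying Assumptions 1 and 3, with $V_0\le V$, such that with probability at least $1/2$,
$$
V_t\ge\tfrac V{16}(c_0p)^{2n}\quad\text{for all }t<T_{n+1}.
$$
There is also such a problem satisfying Assumption 2 in addition, with the exponent $2n$ replaced by $2(2^n-1)$. In both problems, $h=0$ and every $f_j$ is strongly convex.

By the definition of $T_{k+1}$, the sets $I_k$ are nonempty, so $p=1/J$ is always admissible. On *every* schedule of this form, $\log_2\log(1/\epsilon)-O(1)$ epochs are therefore necessary, with a constant that may depend on $J$. By Theorem 2(c), $\log_2\log(1/\epsilon)+O(1)$ epochs suffice.

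Let $N_1(\epsilon)$ be the least $t$ for which some server strategy guarantees $V_t\le\epsilon V$ with probability greater than $1/2$. The guarantee must hold in all dimensions, for all problems and schedules satisfying Assumptions 1, 3 and 4 and $V_0\le V$. Define $N_2(\epsilon)$ in the same way with Assumption 2 added.

**Corollary 1 (Optimal complexity).** Fix $\mu<L$, $H$ and $V$. Let $1\le\bar\tau\le\tau\le J\bar\tau$, $\ell=\log(e\tau/\bar\tau)$ and $\epsilon\le(c_0\bar\tau/(10\tau))^2$. Then
$$
N_1(\epsilon)=\Theta\Big(\frac{\tau\log(1/\epsilon)}{\ell}\Big),\qquad N_2(\epsilon)=(\tau+1)\Big(\log_2\frac{\log(1/\epsilon)}{\ell}+O(1)\Big),
$$
with constants independent of $J$, $\tau$, $\bar\tau$ and $\epsilon$. If $\tau/\bar\tau\to\infty$ and $\log(1/\epsilon)/\ell\to\infty$, then $N_1(\epsilon)\sim\tau\log(1/\epsilon)/(2\ell)$. The basic algorithm attains both statements for $N_1$, and the corrected algorithm attains the one for $N_2$.

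The condition $\tau\le J\bar\tau$ loses nothing, because no staleness can exceed $J\bar\tau$.

## 6 Conclusion

Under the assumptions of the main theorem of Shi et al. (2025), their basic algorithm has the optimal dependence on staleness once its step size is of order $1/(\bar\tau+1)$. With Lipschitz Hessians, the optimal complexity is doubly logarithmic in the accuracy. It is attained by correcting both blocks and taking safeguarded Newton steps with the Schur complement.

Three limitations remain. We have not optimized the powers of $\kappa$ or the numerical constants, and we have not tested the safeguard numerically. The lower bound for arbitrary strategies needs a growing dimension $d_2$, while spatial models have few covariance parameters. Finally, our assumptions are global, as in the theorem we improve, whereas for the spatial objective they are expected to hold only near the optimum.

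## Appendix A

Define
$$
\hat x(y)=\arg\min_xf(x,y),\qquad\Phi(y)=f(\hat x(y),y),\qquad u(y)=\sqrt{2(\Phi(y)-f(z^*))/\mu}.
$$
Write $u_t=u(y^t)$ and $e_t=\|g_t-\nabla\Phi(y^t)\|$, and note that $u_0\le R$. Lemmas 1 and 2, in Section A.2, collect the elementary estimates on these quantities.

### A.1 Proofs

#### A.1.1 Proof of Proposition 1

Fix $t$ and put $\delta(s)=\|y^t-y^s\|$. For a worker $j$, write $b=b_{t,j}$. Since $\hat x$ is $\kappa$-Lipschitz,
$$
d'_{t,j}\le\delta(c_{t,j})+\|\tilde x^t-\hat x(y^t)\|+\kappa\delta(b)+\|\hat x(y^b)-x^{b+1}\|.
$$
Apply Lemma 2(a) at iterations $t$ and $b$, and use $d_{b,i}\le\delta(b)+\delta(a_{b,i})$. This gives
$$
d'_{t,j}\le\delta(c_{t,j})+2\kappa\operatorname{avg}_i\delta(a_{t,i})+3\kappa\delta(b)+2\kappa\operatorname{avg}_i\delta(a_{b,i}).
$$
Adding $\kappa d_{t,j}=\kappa\delta(a_{t,j})$ and averaging over $j$ proves (3), because $\kappa\ge1$.

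The convex function $k\mapsto q^{-k}$ agrees with $1+\eta k$ at $k=0$ and $k=\tau$, which proves the first part of (4). Hence, at any iteration and for any of the three kinds of stamp, the average over workers of $q^{-\text{staleness}}$ is at most $1+\eta\bar\tau$. This handles the first three choices of $\sigma_t$. For the fourth, write $t-a_{b,i}=(t-b)+(b-a_{b,i})$, and average first over $i$ and then over $j$. The result is at most $2\bar\tau$ for the lag and at most $(1+\eta\bar\tau)^2$ for its exponential. ∎

#### A.1.2 Proof of Theorem 1

Let $\eta=\alpha/(4\kappa)$ and $q=(1+\eta\tau)^{-1/\tau}$. Then $\eta\bar\tau\le1$, and (4) gives $q\ge1-\eta\ge287/288$. We prove by induction that
$$
u_s\le Rq^s,\qquad\|y^{s+1}-y^s\|\le2\alpha\sqrt\kappa\,Rq^s.\tag{A1}
$$
Assume the first bound for $s\le t$ and the second for $s<t$. This is true for $t=0$.

**Staleness error.** For $0\le k\le t$, we can bound $\|y^t-y^{t-k}\|$ either by summing the steps or by passing through $y^*$. Therefore
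$$
\|y^t-y^{t-k}\|\le Rq^{t-k}\min\{2\alpha\sqrt\kappa\,k,\,2\}\le Rq^t\big[2\alpha\sqrt\kappa\,k+2(q^{-k}-1)\big].
$$
The last step writes $q^{-k}=1+(q^{-k}-1)$ and uses one entry of the minimum for each term. By Proposition 1 and $(1+\eta\bar\tau)^2-1\le3\eta\bar\tau$,
$$
D_t\le9\kappa Rq^t(4\alpha\sqrt\kappa+6\eta)\bar\tau\le49.5\,\alpha\kappa^{3/2}\bar\tau Rq^t\le0.7\,\kappa^{-3/2}Rq^t.\tag{A2}
$$
Lemma 2(b) now gives $e_t\le0.7\mu\kappa^{-1/2}Rq^t$. By Lemma 1(b), $\|g_t\|\le2\sqrt\kappa\,\mu Rq^t$. Since $P_t\succeq\mu I$, the second bound in (A1) holds for $s=t$.

**Descent.** Since $\Phi$ is $L$-smooth, $\mu I\preceq P_t\preceq LI$ and $\alpha\kappa\le1$,
$$
\begin{aligned}
\Phi(y^{t+1})-\Phi(y^t)&\le-\alpha\nabla\Phi(y^t)^\top P_t^{-1}g_t+\tfrac\alpha2\|g_t\|^2_{P_t^{-1}}\\
&=-\tfrac\alpha2\|\nabla\Phi(y^t)\|^2_{P_t^{-1}}+\tfrac\alpha2\|g_t-\nabla\Phi(y^t)\|^2_{P_t^{-1}}\\
&\le-\tfrac{\alpha\mu^2}{2L}u_t^2+\tfrac\alpha{2\mu}e_t^2 .
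\end{aligned}
$$
Multiplying by $2/\mu$ gives
$$
u_{t+1}^2\le\Big(1-\frac\alpha\kappa\Big)u_t^2+\frac{\alpha}{2\kappa}R^2q^{2t}\le(1-2\eta)R^2q^{2t}\le R^2q^{2t+2}.
$$
This completes the induction.

**The exact block.** Lemmas 1(c) and 2(a), with $\Gamma=0$, give $\|x^{t+1}-\hat x(y^t)\|\le\kappa\operatorname{avg}_jd_{t,j}\le D_t$. By (A1) and (A2),
$$
\|x^{t+1}-\hat x(y^{t+1})\|\le D_t+\kappa\|y^{t+1}-y^t\|\le\big(0.7+\tfrac1{36}\big)\kappa^{-3/2}Rq^t\le\kappa^{-3/2}Rq^{t+1}.
$$
Hence $V_{t+1}\le\frac\mu2u_{t+1}^2+\frac L2\kappa^{-3}R^2q^{2t+2}\le2V_0q^{2t+2}$. ∎

#### A.1.3 Proof of Theorem 2

**Step 1: every move makes progress.** We show that, unless iteration $t$ is a hold,
$$
u_{t+1}\le\Big(1-\frac1{4\kappa}\Big)u_t,\qquad\|y^{t+1}-y^t\|\le5(u_t-u_{t+1}).\tag{A3}
$$
Write $G=\|\nabla\Phi(y^t)\|$. By Lemma 2(c), $e_t\le E_t\le\|g_t\|/(16\kappa)$. Thus
$$
\|g_t\|\le\tfrac{16}{15}G,\qquad e_t\le\tfrac{G}{15\kappa},\qquad G\le2\|g_t\|.
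$$
If $u_t=0$, then $g_t=0$ and the iterate does not move, so in the inequalities below we may assume $u_t>0$.

For a gradient step, smoothness gives $\Phi(y^t)-\Phi(y^{t+1})\ge(G^2-e_t^2)/(2L)\ge G^2/(4L)$. Using $G\ge\mu u_t$, we obtain
$$
2u_t(u_t-u_{t+1})\ge u_t^2-u_{t+1}^2\ge\frac{G^2}{2L\mu}\ge\frac{u_tG}{2L}.
$$
So $u_t-u_{t+1}\ge G/(4L)$. This is at least $u_t/(4\kappa)$ and at least $\|g_t\|/(5L)$, which proves (A3).

For a Newton step, let $M^*=\nabla^2f(z^*)$. Lemma 2(c) gives
$$
\|M_t-M^*\|\le2HD_t+2H\|g_t\|/\mu=2\mu\omega_t.
$$
For $y$ on the segment from $y^*$ to $y^t$, convexity and Lemma 1 give $\|(\hat x(y),y)-z^*\|\le u(y)\le u_t\le2\|g_t\|/\mu$. Hence $\nabla^2f(\hat x(y),y)$ is also within $2\mu\omega_t$ of $M^*$. Since $M^*\succeq\mu I$, all these matrices lie between $(1-2\omega_t)M^*$ and $(1+2\omega_t)M^*$. In particular, they are positive definite.

By Lemma 1, both $S=\mathcal S(M_t)$ and $\bar S=\int_0^1\nabla^2\Phi(y^*+s(y^t-y^*))\,ds$ lie between $(1-2\omega_t)\mathcal S(M^*)$ and $(1+2\omega_t)\mathcal S(M^*)$. Therefore $\|S-\bar S\|\le4L\omega_t$ and $\|S^{-1}\|\le2/\mu$. As $\nabla\Phi(y^t)=\bar S(y^t-y^*)$,
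$$
y^{t+1}-y^*=S^{-1}\big[(S-\bar S)(y^t-y^*)+\nabla\Phi(y^t)-g_t\big].
$$
Lemma 1(a) yields
$$
u_{t+1}\le8\kappa^{3/2}\omega_tu_t+2\sqrt\kappa\,e_t/\mu.\tag{A4}
$$
Since $G\le\sqrt\kappa\,\mu u_t$, the right side is at most $(\frac14+\frac2{15})u_t\le u_t/2$. Then $\|y^{t+1}-y^t\|\le u_t+u_{t+1}\le3(u_t-u_{t+1})$, and (A3) follows.

Consequently $u_t$ is nonincreasing, and
$$
\|y^t-y^s\|\le5(u_s-u_t)\qquad(s\le t).\tag{A5}
$$
Together with Lemmas 1(a) and 2(a), this gives
$$
\|z^t-z^*\|\le u_t+10\kappa\operatorname{avg}_j(u_{a_{t,j}}-u_t)\le10\kappa\operatorname{avg}_ju_{a_{t,j}}.\tag{A6}
$$

**Step 2: a hold implies recent progress.** In a hold,
$$
\mu u_{t+1}=\mu u_t\le\|g_t\|+E_t\le17\kappa E_t.\tag{A7}
$$
Using $E_t\le2LD_t$, (3) and (A5), we get $u_t\le1530\kappa^3(\mathbb Eu_{\sigma_t}-u_t)$. With $\zeta=1/(1530\kappa^3)$, this reads
$$
(1+\zeta)u_{t+1}\le\mathbb Eu_{\sigma_t}.\tag{A8}
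$$
By (A3) and monotonicity, (A8) also holds in the other iterations.

**Step 3: proof of (a).** Let $\eta=[5000\kappa^3(\bar\tau+1)]^{-1}$ and $q=(1+\eta\tau)^{-1/\tau}$. Then
$$
q^{-1}(1+\eta\bar\tau)^2\le e^{2\eta(\bar\tau+1)}\le1+\zeta .
$$
If $u_s\le Rq^s$ for all $s\le t$, then (A8) and (4) give $u_{t+1}\le Rq^t(1+\eta\bar\tau)^2/(1+\zeta)\le Rq^{t+1}$. So $u_t\le Rq^t$ for all $t$. By (A6) and (4), $\|z^t-z^*\|\le10\kappa(1+\eta\bar\tau)Rq^t\le11\kappa Rq^t$.

**Step 4: proof of (b).** Put $Z=Z_n$, which is finite by (A6). Since $n\le t$, the claim is trivial if $KZ>1$. Assume $KZ\le1$, and let $s\ge t$.

All stamps of iteration $s$ are at least $n$, so $d_{s,j}\le2Z$ and $\|z_{s,j}-z^*\|\le2Z$. Moreover, $u_s\le\sqrt\kappa Z$, and Lemma 2(a) gives $\|\tilde z^s-z^*\|\le u_s+4\kappa Z\le5\kappa Z$. It follows that
$$
d'_{s,j}\le7\kappa Z,\qquad D_s\le9\kappa Z,\qquad E_s\le81\kappa^2HZ^2.
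$$
If iteration $s$ is a hold, (A7) gives $u_{s+1}\le1377\kappa^3HZ^2/\mu$. Otherwise $\|g_s\|\le2\|\nabla\Phi(y^s)\|\le2LZ$, so
$$
\omega_s\le11\kappa HZ/\mu\le1/(32\kappa^2).
$$
Iteration $s$ is then a Newton step, and (A4) gives $u_{s+1}\le(88+162)\kappa^3HZ^2/\mu$.

It remains to bound the exact block $x^{s+2}=X_{s+1}(\Gamma_s)$. Lemma 2(a), with $w_j=z_{s,j}$, gives $\|\nabla_1f(z^{s+1})\|\le2Z\cdot H(2Z+3Z)=10HZ^2$. By Lemma 1,
$$
\|z^{s+1}-z^*\|\le u_{s+1}+10HZ^2/\mu\le KZ^2.
$$
Taking the supremum over $s\ge t$ proves (b).

**Step 5: proof of (c).** At $t=T_{k+2}-1$, all stamps are at least $T_{k+1}$. The stamps of the iterations they refer to are at least $T_k$. Thus $\sigma_t\ge T_k$, and (A8) gives $u_{T_{k+2}}\le u_{T_k}/(1+\zeta)$. By (A6),
$$
Z_{T_{k+1}}\le10\kappa u_{T_k}\le10\kappa R(1+\zeta)^{-\lfloor k/2\rfloor}.
$$
So $KZ_{T_{k_0}}\le1/2$ for some $k_0$ of the stated order. Part (b) gives $KZ_{T_{k+1}}\le(KZ_{T_k})^2$, and (c) follows by induction. ∎

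#### A.1.4 Proof of Theorem 3

After translating and rescaling the variables and the objective, we may assume that the start is the origin, $(L+\mu)/2=1$ and $V=4$. We keep the name $H$ for the rescaled constant. Let $\nu=1$ for the first statement and $\nu=2$ for the second.

**Construction.** Fix a smooth function $\chi$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. For $w\in\mathbb R^{d_2}$, put $\varphi_i(w)=w_i\,\chi(\|w\|^2)$. By the product and chain rules, the second and third derivatives of $\varphi_i$ are bounded in operator norm by a constant $C$ independent of $d_2$. Choose $0<c_0\le1/6$ with $2c_0C\le\min\{\frac12,L-1,H\}$.

Let $v_1,\dots,v_{d_2}$ be the standard basis. For indices $i_1,\dots,i_n\in\{1,\dots,d_2\}$, set $r_1=1$, $m_1=v_1$ and
$$
r_{k+1}=c_0p\,r_k^\nu,\qquad m_{k+1}=m_k+2r_{k+1}v_{i_k},\qquad \psi_k(y)=-2c_0r_k^{\nu+1}\varphi_{i_k}\Big(\frac{y-m_k}{r_k}\Big).
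$$
Let $B_k$ be the open ball with center $m_k$ and radius $r_k$. The function $\psi_k$ has compact support in $B_k$. Since $3r_{k+1}\le r_k/2$, the ball $B_{k+1}$ lies in $\{\|y-m_k\|<r_k/2\}$, where
$$
p\,\psi_k(y)=-2r_{k+1}\langle v_{i_k},y-m_k\rangle.\tag{A9}
$$
For $1\le k\le n+1$, define the problem $F^{(k)}$ by $h=0$ and
$$
f_j(x,y)=\tfrac12\|x\|^2+\tfrac12\|y-m_1\|^2+\sum_{l<k:\ j\in I_l}\frac{pJ}{|I_l|}\psi_l(y).
$$

**Regularity.** The second and third derivatives of $\psi_l$ vanish outside $B_l\setminus B_{l+1}$, and these sets are disjoint. The weights $pJ/|I_l|$ are at most $1$. Hence $\|\nabla^2f_j-I\|\le2c_0C$, and for $\nu=2$ the third derivative is also bounded by $2c_0C$. The required assumptions therefore hold, and $\nabla^2f_j\succeq\frac12I$.

By (A9), on $\mathbb R^{d_1}\times B_k$ the objective of $F^{(k)}$ equals $\frac12\|x\|^2+\frac12\|y-m_k\|^2$ plus a constant. Its minimizer is thus $(0,m_k)$. Since $\|m_k\|\le2$ and $L<2$, we have $V_0\le4$.

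**The strategy misses the smallest ball.** Fix the internal randomness of the strategy, and draw $i_1,\dots,i_n$ independently and uniformly. Let $y^s_{(k)}$ denote the iterates on $F^{(k)}$. They depend only on $i_1,\dots,i_{k-1}$.

Given these indices, the $d_2$ candidates for $B_{k+1}$ are disjoint, because their centers are $2\sqrt2\,r_{k+1}$ apart. So the event
$$
\mathcal G_k=\{y^s_{(k)}\notin B_{k+1}\text{ for all }s<T_{k+1}\}
$$
fails with probability at most $T_{k+1}/d_2$. All of $\mathcal G_1,\dots,\mathcal G_n$ hold with probability at least $1/2$.

On this event, we claim that $y^s_{(k)}\notin B_k$ for all $s<T_k$ and $k\le n+1$. For $k=1$, this holds because $T_1=1$ and $0\notin B_1$. Suppose it holds for some $k\le n$. The problems $F^{(k)}$ and $F^{(k+1)}$ differ only for workers in $I_k$, and only for $y$ in a compact subset of $B_k$. Through iteration $T_{k+1}-2$, these workers reveal only slices with index $s<T_k$. By induction on the iteration, the strategy receives identical information on the two problems, so $y^s_{(k+1)}=y^s_{(k)}$ for $s<T_{k+1}$. The event $\mathcal G_k$ now gives the claim for $k+1$.

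On $F^{(n+1)}$, it follows that $V_t\ge\frac14r_{n+1}^2=\frac V{16}r_{n+1}^2$ for all $t<T_{n+1}$. Here $r_{n+1}=(c_0p)^n$ if $\nu=1$, and $r_{n+1}=(c_0p)^{2^n-1}$ if $\nu=2$. Averaging over the internal randomness shows that some fixed choice of $i_1,\dots,i_n$ gives this bound with probability at least $1/2$. ∎

#### A.1.5 Proof of Corollary 1

For each fixed $c>0$, we have $\log(1+c\tau/(\bar\tau+1))=\Theta(\ell)$, and the ratio to $\ell$ tends to $1$ as $\tau/\bar\tau\to\infty$. Also $\log(1/\epsilon)\ge\ell\ge1$.

**Upper bounds.** With the largest step size, Theorem 1 gives
$$
N_1(\epsilon)\le\left\lceil\frac{\tau\log(2/\epsilon)}{2\log\big(1+\tau/(288\kappa^4(\bar\tau+1))\big)}\right\rceil .
$$
This proves both upper bounds on $N_1$.

By Theorem 2(a), $KZ_{t_0}\le e^{-\ell}$ for some $t_0=O(\tau)$. Theorem 2(b) then gives $KZ_{t_0+n(\tau+1)}\le\exp(-2^n\ell)$. Since $V_{t+1}\le LZ_t^2$, it suffices to take $n=\log_2(\log(1/\epsilon)/\ell)+O(1)$.

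**Lower bounds.** Let $p=\lfloor J\bar\tau/\tau\rfloor/J$, so that $\bar\tau/(2\tau)\le p\le\bar\tau/\tau$. Give $pJ$ workers the stamps $(t-\tau)_+$ and all others the stamp $t$. Then Assumption 4 holds, $T_{n+1}=1+n(\tau+1)$, and every $I_k$ contains the slow workers. Put
$$
A=\frac{\log(1/\epsilon)}{2\log(10\tau/(c_0\bar\tau))}\ge1 .
$$
For $1\le k\le A$, we have $\epsilon\le(c_0p/5)^{2k}<(c_0p)^{2k}/16$. Theorem 3 therefore gives
$$
N_1(\epsilon)>(\tau+1)\lfloor A\rfloor,\qquad N_2(\epsilon)>(\tau+1)\lfloor\log_2(A+1)\rfloor .
$$
Finally, $A=\Theta(\log(1/\epsilon)/\ell)$, and $A\sim\log(1/\epsilon)/(2\ell)$ as $\tau/\bar\tau\to\infty$. ∎

### A.2 Technical Lemmas

Both lemmas use Assumptions 1 and 3. Bounds involving $H$ are asserted only under Assumption 2.

**Lemma 1.** On positive definite matrices, $\mathcal S$ is positively homogeneous and monotone in the Loewner order. The map $\hat x$ is $\kappa$-Lipschitz, and $\nabla^2\Phi(y)=\mathcal S(\nabla^2f(\hat x(y),y))$ lies between $\mu I$ and $LI$. For all $x$ and $y$:

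(a) $\|y-y^*\|\le\|(\hat x(y),y)-z^*\|\le u(y)\le\sqrt\kappa\,\|y-y^*\|$;

(b) $\mu u(y)\le\|\nabla\Phi(y)\|\le\sqrt\kappa\,\mu u(y)$;

(c) $\|x-\hat x(y)\|\le\|\nabla_1f(x,y)\|/\mu$ and $\|\nabla_2f(x,y)-\nabla\Phi(y)\|\le\kappa\|\nabla_1f(x,y)\|$.

*Proof.* The identity $v^\top\mathcal S(M)v=\min_w\|(w,v)\|_M^2$ gives homogeneity and monotonicity. The implicit function theorem, applied to $\nabla_1f(\hat x(y),y)=0$, shows that $\hat x$ has Jacobian $-(\nabla_{11}f)^{-1}\nabla_{12}f$, whose norm is at most $\kappa$. Differentiation gives $\nabla\Phi(y)=\nabla_2f(\hat x(y),y)$ and the formula for $\nabla^2\Phi$. Monotonicity of $\mathcal S$ gives the bounds on $\nabla^2\Phi$.

Part (a) follows from the strong convexity of $f$ and the smoothness of $\Phi$. Part (b) restates the standard inequalities $2\mu(\Phi-\min\Phi)\le\|\nabla\Phi\|^2\le2L(\Phi-\min\Phi)$. Part (c) follows from the strong convexity of $f(\cdot,y)$ and the Lipschitz continuity of $\nabla_2f$. ∎

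**Lemma 2.** The function (1) has a minimizer, and the following bounds hold.

(a) Let $x=X_t(\Gamma)$. If $\Gamma=0$, then $\|\nabla_1f(x,y^t)\|\le L\operatorname{avg}_jd_{t,j}$. If $\Gamma_j=\nabla_{12}f_j(w_j)$ for some points $w_j$, then
$$
\|\nabla_1f(x,y^t)\|\le\operatorname{avg}_j\,d_{t,j}\min\big\{2L,\ H(d_{t,j}+\|(x,y^t)-w_j\|)\big\}.
$$
In both cases, $\|x-\hat x(y^t)\|\le2\kappa\operatorname{avg}_jd_{t,j}$.

(b) The basic algorithm satisfies $e_t\le LD_t$.

(c) The corrected algorithm satisfies
$$
e_t\le E_t,\qquad\mu\|\tilde z^t-z^*\|\le\|g_t\|+E_t,\qquad\|M_t-\nabla^2f(\tilde z^t)\|\le2HD_t .
$$

*Proof.* Put $\Delta_j=y^t-y^{a_{t,j}}$. Subtracting the gradient of (1) from $\nabla_1f(x,y^t)$ leaves
$$
\operatorname{avg}_j\int_0^1\big[\nabla_{12}f_j(x,y^t-s\Delta_j)-\Gamma_j\big]\Delta_j\,ds.\tag{A10}
$$
This is bounded uniformly in $x$. So (1) is a strongly convex function plus a Lipschitz function, and it attains its minimum. At a minimizer, $\nabla_1f(x,y^t)$ equals (A10). Bounding the integrand gives the gradient estimates in (a), and Lemma 1(c) gives the distance estimate.

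For either algorithm, Lemma 1(c) gives
$$
e_t\le\rho_t:=\kappa\|\nabla_1f(\tilde z^t)\|+\|g_t-\nabla_2f(\tilde z^t)\|.
$$
For the basic algorithm, the last term is at most $L\operatorname{avg}_jd'_{t,j}$. Together with (a), this proves (b).

For the corrected algorithm, the last term is the norm of an average of first-order Taylor remainders. It is therefore at most $\operatorname{avg}_jd'_{t,j}\min\{2L,Hd'_{t,j}\}$. Applying (a) with $w_j=z_{t,j}$ gives $\rho_t\le E_t$. Next, $\mu\|\tilde z^t-z^*\|\le\|\nabla f(\tilde z^t)\|\le\|g_t\|+\rho_t$.

Finally, compare the $j$th matrix in the definition of $M_t$ with $\nabla^2f_j(\tilde z^t)$. The $(1,1)$ block has error at most $Hd_{t,j}$. The off-diagonal part and the $(2,2)$ block each have error at most $Hd'_{t,j}$. Adding these bounds and averaging over $j$ completes the proof of (c). ∎
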